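# Pattern graphs with cycles: a graphical criterion for identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pattern graphs are known to identify the full-data distribution when they are acyclic. We study arbitrary pattern graphs and give a sufficient condition for identification that can be checked in polynomial time. The condition is also necessary whenever no strongly connected component contains two nested patterns. As a consequence, a rooted graph is identifying under every assignment of patterns to its nodes if and only if each strongly connected component is a clique or a star. Acyclic graphs and missing at random are special cases, while a directed triangle can already fail. Under our condition and overlap, the divergence between full-data laws is bounded by a multiple of the divergence between observed-data laws, and iterated imputation converges geometrically.

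## 1. Introduction

With nonmonotone missing data, the distribution of the study variables can be recovered only under an identifying restriction. Chen (2022) showed that many such restrictions can be written as directed graphs on the response patterns. Each incomplete pattern takes the conditional distribution of its missing variables from its pooled parents. The main theorem of that paper identifies the full-data law when each parent observes a strict superset of the variables of its child. Its Appendix B extends this to all acyclic graphs.

Acyclicity excludes natural choices. The patterns $110$ and $101$ each observe what the other lacks, but they cannot borrow from each other. Missing at random (MAR) is also excluded, since it corresponds to the graph in which every incomplete pattern borrows from all other patterns. Chen (2022, Section 4) therefore asked which parent sets identify the full-data law. The recursive proof is no longer available, because a cycle turns the restriction into a nonlinear fixed-point equation. We show that this equation can have several solutions, and we determine when it does for a large class of graphs.

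*Main results.*

1. On a finite sample space, every positive observed-data law has a solution, provided that all patterns are reachable from the complete one (Theorem 2).
2. We give a graphical condition that implies uniqueness, together with a stability bound on general sample spaces. We prove a converse, which makes the condition exact when no strongly connected component contains nested patterns (Theorem 3).
3. We determine all graphs that are identifying regardless of the patterns placed on their nodes (Theorem 4).
4. Under the same condition, we prove geometric convergence of iterated imputation and, on finite spaces, efficiency of the plug-in estimator (Theorems 5 and 6).

*Related work.* The closest results are the acyclic theorem of Chen (2022) and the existence and uniqueness theory for MAR of Gill, van der Laan and Robins (1997). Later work on pattern graphs treats balancing weights (Dong, Wong and Chan, 2025), trees (Suen and Chen, 2026), fractional imputation (Cho, Kim and Berg, 2026) and sequential convex selection (Simas, Wallin and Xiong, 2026). The pattern graphs in all these papers are acyclic.

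Kullback–Leibler arguments are customary under MAR; see Chérief-Abdellatif and Näf (2026) for a recent instance. Ours uses pattern-specific weights, constructed by value iteration. Our converse borrows three ideas from other subjects. These are the link between injectivity and signs of products of minors (Craciun and Feinberg, 2005; Müller et al., 2016), additive secret sharing, and von Staudt's device of encoding arithmetic by incidences.

*Outline.* Section 2 contains the identification results, Section 3 treats estimation, and Section 4 lists what remains open. All proofs are in Appendix A.

## 2. Cyclic pattern graphs and identification

Let $L=(L_1,\dots,L_d)$ take values in $\mathbb S=\prod_j\mathbb S_j$, equipped with a product of $\sigma$-finite measures. On finite spaces we use counting measure. The response pattern $R$ takes values in a set $\mathcal R\subset\{0,1\}^d$ containing the complete pattern $1_d$. We identify a pattern $r$ with its set of observed variables, write $\bar r$ for the complement, and put $\mathcal R_0=\mathcal R\setminus\{1_d\}$.

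A *law* is a strictly positive joint density $p_r(\ell)=p(\ell,r)$. Its observed-data law is $q_r(\ell_r)=\int p_r\,d\ell_{\bar r}$. For $B\subset\mathcal R$, let $p_B=\sum_{s\in B}p_s$. Relations between densities are understood almost everywhere.

A *pattern graph* $G$ is a directed graph on $\mathcal R$, without loops, in which $1_d$ is the only node with no parent. Cycles are allowed. The parents and children of $r$ are denoted by $\mathsf{PA}_r$ and $\mathsf{CH}_r$. A law **factorizes** with respect to $G$ if there are functions $O_r$, the selection odds, such that

$$
p_r(\ell)=O_r(\ell_r)\,p_{\mathsf{PA}_r}(\ell),\qquad r\in\mathcal R_0. \tag{1}
$$

We call $G$ **identifying** if, on every finite sample space, distinct factorizing laws have distinct observed-data laws. A counterexample on a finite space gives one for continuous variables through piecewise constant densities.

We call $G$ **rooted** if every pattern can be reached from $1_d$ by a directed path. Acyclic pattern graphs are rooted.

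### 2.1. Selection odds models

For $r,s\in\mathcal R_0$, let $A_{rs}=I(s\to r)$ and $\beta_r=I(1_d\to r)$. Write $\rho$ for the spectral radius.

**Proposition 1.** *Let $G$ be rooted, let $o\in\mathbb R^{\mathcal R_0}$ be positive, and put $M=\operatorname{diag}(o)A$. The equation $Q=MQ+\operatorname{diag}(o)\beta$ has a positive solution if and only if $\rho(M)<1$. The solution is then*

$$
Q=(I-M)^{-1}\operatorname{diag}(o)\beta .
$$

Take $o=(O_r(\ell_r))_r$ and write $M(\ell)$ for the resulting matrix. Then (1) is the equation of Proposition 1 with $Q_r=p_r/p_{1_d}$. Expanding the inverse gives the path formula of Chen (2022, Proposition 2), with walks in place of paths. Thus $p_{1_d}$ and the odds determine the law. The difficulty is that the odds need not be observable.

### 2.2. Pattern mixture models

Fix a positive observed-data law $q$. Define the imputation map $T$ by $(Tp)_{1_d}=q_{1_d}$ and

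$$
(Tp)_r(\ell)=q_r(\ell_r)\,\frac{p_{\mathsf{PA}_r}(\ell)}{\int p_{\mathsf{PA}_r}(\ell)\,d\ell_{\bar r}},\qquad r\in\mathcal R_0 .
$$

Its fixed points are exactly the factorizing laws with observed-data law $q$. This is the equivalence of the selection odds and pattern mixture formulations (Chen, 2022, Theorem 4).

**Theorem 2 (Saturation).** *If $G$ is rooted and $\mathbb S$ is finite, every positive observed-data law arises from a factorizing law.*

In this setting cycles never contradict the data, and only uniqueness is in question.

### 2.3. The graphical criterion

A nonempty set $C\subset\mathcal R_0$ is *strongly connected* if the subgraph it induces is strongly connected. The maximal such sets are the *components* of $G$. A set is an *antichain* if none of its patterns contains another.

Let $C$ be strongly connected, and let $C_j=\{r\in C:j\in r\}$. Variable $j$ *splits* $C$ if $\emptyset\ne C_j\ne C$. Its *entrance* is then the nonempty set

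$$
\mathsf{EN}_j=\{r\in C_j:\ r\text{ has a parent in }C\setminus C_j\}.
$$

We call $C$ **gated** if the following conditions hold.

- **(C1)** For every splitting variable $j$ and every $s\in C\setminus C_j$, the set $\mathsf{CH}_s\cap C_j$ is empty or equals $\mathsf{EN}_j$.
- **(C2)** There is a nonempty $\Gamma\subset C$ such that, for every splitting variable $j$, the set $\Gamma\cap C_j$ is empty or equals $\mathsf{EN}_j$.

Condition (C1) says that the patterns which lack $L_j$ and lend to patterns observing it all lend to the same ones. Condition (C2) says that one could add a donor which observes nothing, with children $\Gamma$, without violating this rule. Both can be checked in time polynomial in $d$ and $|C|$, since (C2) is equivalent to the rank condition (8) below.

On general sample spaces we use the overlap condition

$$
P(R=r\mid L)\ge c>0\qquad\text{for all }r\in\mathcal R. \tag{2}
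$$

Every law on a finite space satisfies it for some $c$.

**Theorem 3 (Identification).** *Let $G$ be a pattern graph.*

1. *If $G$ is rooted and all its components are gated, then $G$ is identifying. Moreover, there is a finite $W=W(G,c)$ with the following property. On any sample space, if $p,p'$ factorize, have observed-data laws $q,q'$, and $p$ satisfies (2), then*
$$
\mathrm{KL}(p\,\|\,p')\le W\,\mathrm{KL}(q\,\|\,q'). \tag{3}
$$
2. *If $G$ is identifying, then it is rooted and every strongly connected antichain is gated.*

*In particular, if the components of $G$ are antichains, then $G$ is identifying if and only if it is rooted and all its components are gated.*

The equivalence covers every graph in which $s\to r$ implies $|s|\ge|r|$, that is, in which no pattern borrows from one with fewer observed variables. Parts 1 and 2 themselves apply to all pattern graphs. In (3), no overlap is required of $p'$.

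A component is a *clique* if any two of its nodes are joined in both directions; a single node counts as a clique. It is a *star* if one node is joined in both directions to each of the others and it has no other internal arrows. A *labeling* of a directed graph with a unique source assigns distinct patterns to its nodes, in any dimension $d$, with $1_d$ at the source.

**Theorem 4 (Cliques and stars).** *A rooted graph is identifying under every labeling if and only if each component is a clique or a star. In that case a factorizing law is determined by its observed-data law on every sample space, without condition (2).*

Acyclic graphs are those whose components are single nodes, and the MAR graph has a single component, which is a clique. Theorem 4 contains both uniqueness results and allows arbitrary arrows between components. No identification theorem that uses only the shape of the graph can cover more graphs.

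**Example 1 (Directed cycles).** Suppose $C$ induces a directed cycle. Condition (C1) says that each splitting variable is observed on a single arc. Given this, (C2) says that two consecutive patterns share no splitting variable. Hence

$$
100\to010\to001\to100
$$

is gated, whereas

$$
110\to011\to101\to110
$$

is not. No graph containing the second triangle as an induced subgraph is identifying, even if $1_d$ is a parent of every incomplete pattern.

**Example 2 (Borrowing from all eligible donors).** Let $\mathcal R=\{0,1\}^d$, and let the parents of an incomplete pattern $r$ be all patterns that observe $L_{\bar r}$. This rule is not identifying for $d\ge5$. The ten patterns that miss exactly two variables, both among the first five, form a strongly connected antichain $C$: they induce the Petersen graph. The patterns missing $\{1,2\}$ and $\{1,3\}$ have different nonempty sets of children in $C_1$, so (C1) fails.

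**Remark 1 (Nested patterns).** The antichain hypothesis cannot be dropped from the equivalence. Take $\mathcal R=\{0,1\}^3$ and $\mathsf{PA}_r=\{s:s\not\subseteq r\}$. With $g_r=P(R=r\mid\ell)$, the odds equal $g_r/(1-\sum_{s\subseteq r}g_s)$. Induction on $|r|$ shows that (1) is equivalent to MAR, so this graph is identifying. Yet its six-node component violates (C1) at $j=1$, as the children of $010$ and $001$ show.

## 3. Estimation with cyclic pattern graphs

In this section $G$ is rooted with gated components. The true law $p$ factorizes and satisfies (2), and $W$ is the constant constructed in the proof of Theorem 3.

### 3.1. Iterated imputation

For an acyclic graph, the law is computed in one pass through the patterns. With cycles, the imputation step must be repeated.

**Theorem 5.** *For every law $p^{(0)}$ with observed-data law $q$,*

$$
\mathrm{KL}(p\,\|\,T^tp^{(0)})\le W(1-1/W)^t\,\mathrm{KL}(p\,\|\,p^{(0)}).
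$$

On a finite space, the iteration therefore converges geometrically from any positive initial imputation.

### 3.2. The plug-in estimator

Let $\mathbb S$ be finite and $\theta_0=\mathbb E\,\theta(L)$. Given $n$ independent records, their empirical law $\hat q$ is positive with probability tending to one. On that event, Theorems 2 and 3 give a unique factorizing law $\hat p$ with observed-data law $\hat q$. Let $\hat\theta=\sum_{\ell,r}\theta(\ell)\hat p_r(\ell)$.

**Theorem 6.** *We have $\sqrt n(\hat\theta-\theta_0)\to N(0,\sigma^2)$ in distribution, where $\sigma^2$ is the efficiency bound. Moreover, $\sigma^2\le W\operatorname{Var}\theta(L)$.*

The factor $W$ does not depend on the number of categories.

## 4. Discussion

Theorem 4 completely answers the question of Chen (2022) for criteria based on the shape of the graph. Theorem 3 answers it for labeled graphs whose components are antichains. Three problems are not settled here.

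- **Nested patterns within a component.** The two parts of Theorem 3 can differ in this case. Remark 1 shows that an exact criterion must account for different graphs defining the same model.
- **Saturation on general spaces.** Our existence theorem is for finite spaces. Existence on general spaces is delicate already under coarsening at random (Gill, van der Laan and Robins, 1997; Cator, 2004).
- **Few categories.** The counterexamples behind Theorem 3 may use many categories. A graph that is not identifying might still be so for binary variables.

## Appendix A. Proofs

For $C\subset\mathcal R_0$, the principal submatrices of $A$ and $M$ on $C$ are denoted by $A_C$ and $M_C$.

**Proof of Proposition 1.** If $\rho(M)<1$, the unique solution is $\sum_{k\ge0}M^k\operatorname{diag}(o)\beta$, which is positive because $G$ is rooted. Conversely, let $Q>0$ be a solution. The matrix $\operatorname{diag}(Q)^{-1}M\operatorname{diag}(Q)$ is substochastic, with row sum less than one at each child of $1_d$. Such a row can be reached from every state, so $\rho(M)<1$. ∎

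**Proof of Theorem 2.** Let $\epsilon$ be the smallest value of $q$, and let $k(r)$ be the distance from $1_d$ to $r$. Consider the laws with observed-data law $q$ that satisfy $p_r\ge\epsilon^{k(r)+1}$ for all $r$. They form a compact convex set. It contains the law that imputes uniformly, because $\epsilon|\mathbb S|\le1$.

The denominators in $T$ are at most one, and each $r\ne1_d$ has a parent $s$ with $k(s)=k(r)-1$. Hence $(Tp)_r\ge\epsilon p_s\ge\epsilon^{k(r)+1}$. So $T$ maps the set continuously into itself, and Brouwer's theorem gives a fixed point. ∎

### A.1. Sufficiency in Theorem 3

For $a,b>0$, put $D(a,b)=a\log(a/b)-a+b$. This function is nonnegative, vanishes only when $a=b$, is homogeneous of degree one, and is subadditive by the log-sum inequality. Also, $\mathrm{KL}(p\|p')=\sum_r\int D(p_r,p'_r)$.

**Lemma 7.** *Let $p$ factorize, let $p'$ be a law, and let $r\in\mathcal R_0$. For a positive function $h(\ell_r)$, put*

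$$
\tilde p_r=hO_rp'_{\mathsf{PA}_r},\qquad \tilde q_r=\int\tilde p_r\,d\ell_{\bar r},\qquad \Delta_r=\tilde p_r-\tilde p_r/h-p_r\log h .
$$

*Then*

$$
D(p_r,\tilde p_r)\le\Delta_r+O_r\sum_{s\in\mathsf{PA}_r}D(p_s,p'_s). \tag{4}
$$

*If $w(\ell_r)>0$ and the functions $w\tilde p_r$, $wO_rp'_{\mathsf{PA}_r}$ and $wD(q_r,\tilde q_r)$ are integrable, then*

$$
\int w\Delta_r\,d\ell=\int wD(q_r,\tilde q_r)\,d\ell_r-\int wD(q_r,\tilde q_r/h)\,d\ell_r\in[-\infty,\infty). \tag{5}
$$

*Proof.* We use the identity $D(a,b)-D(a,b/h)=b-b/h-a\log h$. It gives

$$
D(p_r,\tilde p_r)-\Delta_r=O_rD(p_{\mathsf{PA}_r},p'_{\mathsf{PA}_r}),
$$

and subadditivity yields (4). It also gives $-q_r\log h\le D(q_r,\tilde q_r)+\tilde q_r/h$. Thus the positive part of $w\Delta_r$ is integrable. Integrating first over $\ell_{\bar r}$ and applying the identity once more proves (5). ∎

The next lemma provides weights that absorb the last term of (4). It is essential that $w_r$ depends only on $\ell_r$.

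**Lemma 8.** *Let $G$ be rooted with gated components, and let $p$ factorize and satisfy (2). There are functions $w_r(\ell_r)$ with $1\le w_r\le W(G,c)$ such that*

$$
w_s\ge1+\sum_{r\in\mathsf{CH}_s}O_rw_r,\qquad s\in\mathcal R. \tag{6}
$$

*Proof.* We first work in one component $C$.

**Step 1: layers.** Put $B_1=\Gamma$. If $B_1,\dots,B_{i-1}$ do not cover $C$, some $s_i$ in their union has children in $C$ outside the union. Let $B_i$ be the set of these children. This produces a partition of $C$. Let $X_i$ be the set of variables observed by some pattern of $B_i$ and by no pattern of an earlier layer.

For a splitting variable $j\in X_i$, we have $\mathsf{EN}_j=B_i\cap C_j$. For $i=1$ this is (C2). For $i>1$, no earlier layer meets $C_j$. Hence $s_i\notin C_j$ and $\mathsf{CH}_{s_i}\cap C_j=B_i\cap C_j\ne\emptyset$, so (C1) applies.

**Step 2: simultaneous maximization.** Given bounded nonnegative functions $\mu_r(\ell_r)$, put

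$$
F_s=\sum_{r\in\mathsf{CH}_s\cap C}\mu_r,\qquad H_i=\sum_{r\in B_i}\mu_r .
$$

Fix $s\in C$. Let $Z$ be the set of variables missing in $s$ and observed by some child of $s$ in $C$. By (C1) and Step 1,

$$
\mathsf{CH}_s\cap C_j=B_i\cap C_j\qquad\text{for }j\in Z\cap X_i .
$$

Consequently, a child $r\in B_i$ of $s$ satisfies $r\setminus s\subset Z\cap X_i$. A pattern of $B_i$ that is not a child of $s$ observes no variable in $Z\cap X_i$.

Suppose $\ell'_s=\ell_s$, and let $\ell^{(i)}$ agree with $\ell'$ on $Z\cap X_i$ and with $\ell$ elsewhere. The last two observations give

$$
F_s(\ell')-F_s(\ell)=\sum_i\{H_i(\ell^{(i)})-H_i(\ell)\}.
$$

Write $\mathsf S_X$ for the essential supremum over the coordinates in $X$. It follows that

$$
\mathsf S_{\bar s}F_s-F_s\le\sum_i(\mathsf S_{Z\cap X_i}H_i-H_i)\le\sum_i(\mathsf S_{X_i}H_i-H_i).
$$

The function $H_i$ depends only on the variables in $X_1\cup\dots\cup X_i$. Choosing these blocks of coordinates in order, Fubini's theorem gives a set of positive measure on which $\mathsf S_{X_i}H_i-H_i\le1/|C|$ for all $i$. On that set,

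$$
\|H_1\|_\infty\le H_1+1\qquad\text{and}\qquad \mathsf S_{\bar s}F_s\le F_s+1\quad\text{for all }s\in C. \tag{7}
$$

**Step 3: value iteration.** Define $w^0=0$ and

$$
w_s^{n+1}=1+\mathsf S_{\bar s}\sum_{r\in\mathsf{CH}_s\cap C}O_rw^n_r,\qquad s\in C.
$$

By (2), $c\le O_r\le1/c$. So each $w^n_s$ is a bounded function of $\ell_s$, and the sequence is nondecreasing. Apply (7) with $\mu_r=O_rw_r^n$. On a set of positive measure,

$$
w^n\le w^{n+1}\le 2\cdot\mathbf 1+M_C^\top w^n,
\qquad\text{hence}\qquad
w^n\le2(I-M_C^\top)^{-1}\mathbf 1 .
$$

The inverse exists and is nonnegative by Proposition 1. It is a continuous function of the probability vector $(P(R=r\mid\ell))_r$, which by (2) lies in a compact set of positive vectors. Its entries are therefore bounded in terms of $G$ and $c$.

The first inequality in (7) now bounds $\|w_r^n\|_\infty$ for $r\in\Gamma$, uniformly in $n$. For an arrow $s\to r$ in $C$ we have $cw_r^n\le w_s^{n+1}$. By strong connectivity, the bound extends to all of $C$. The limit $w$ is thus bounded in terms of $G$ and $c$, and

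$$
w_s\ge1+\sum_{r\in\mathsf{CH}_s\cap C}O_rw_r,\qquad s\in C.
$$

**Step 4: joining the components.** Process the components in reverse topological order. Multiply the weights on $C$ by

$$
1+\max_{s\in C}\Big\|\sum_{r\in\mathsf{CH}_s\setminus C}O_rw_r\Big\|_\infty .
$$

This gives (6) on $C$. Finally, take $w_{1_d}$ to be a sufficiently large constant. ∎

**Proof of Theorem 3, part 1.** We may assume $\mathrm{KL}(q\|q')<\infty$. Apply Lemma 7 with $h=O'_r/O_r$, so that $\tilde p_r=p'_r$. Multiply (4) by $w_r$, sum over $r$, and use (6). Pointwise,

$$
\sum_{s\in\mathcal R}D(p_s,p'_s)\le w_{1_d}D(q_{1_d},q'_{1_d})+\sum_{r\in\mathcal R_0}w_r\Delta_r .
$$

The weights and the odds $O_r$ are bounded, so (5) applies. Integration gives (3). In particular, $q=q'$ implies $p=p'$. ∎

### A.2. Necessity in Theorem 3

In Lemmas 9–12, $G$ is rooted and identifying, all sample spaces are finite, and $C$ is a strongly connected antichain with $|C|\ge3$. We allow $p$ to be unnormalized. This is harmless, because arrays with the same observed margins have the same total mass.

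A *cell* is a pair $i=(r,\ell_r)$ with $r\in\mathcal R_0$, regarded also as the set of points extending $\ell_r$. Write $O_i$ and $q_i$ for its odds and observed mass. Put $K(\ell)=(I-M(\ell))^{-1}$. For cells $i$ and $i'$ of patterns $r$ and $s$, define

$$
J_{ii'}=\sum_{\ell\in i\cap i'}K_{rs}(\ell)\,p_s(\ell),\qquad \bar J_{ii'}=J_{ii'}/q_{i'} .
$$

Since $K=I+MK$,

$$
\bar J_{ii'}=I(i=i')+O_i\sum_{\ell\in i\cap i'}(AK(\ell))_{rs}\,\frac{p_s(\ell)}{q_{i'}} .
$$

So, as long as $K$ stays bounded, $\bar J$ stays bounded and its row $i$ tends to the corresponding row of the identity when $O_i\to0$.

**Lemma 9.** *Every positive factorizing array satisfies $\det\bar J\ge0$.*

*Proof.* Fix $p_{1_d}$. By Proposition 1, the admissible vectors $(\log O_i)_i$ are those with $\rho(M(\ell))<1$ for all $\ell$. They form an open set. It is connected because it is preserved when coordinates decrease. The map $(\log O_i)_i\mapsto(q_i)_i$ is smooth on this set, and it is injective because $G$ is identifying.

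Differentiating (1) gives $dp=K\operatorname{diag}(p)\,d\log O$ on $\mathcal R_0$, so the Jacobian of this map is $J$. The Jacobian determinant of a smooth injection on a connected open set cannot take both signs. Indeed, the local Brouwer degree of such a map is locally constant, and it equals the sign of the determinant wherever that is nonzero. Finally, $\bar J\to I$ as all odds tend to zero. ∎

**Lemma 10.** *For each $s\in C$, adjoin a finite variable $Y_s$ that is observed under exactly the patterns $r\supseteq s$. The graph remains identifying.*

*Proof.* Identify the range of $Y_s$ with a cyclic group. Given $(L,Y,R)$, draw shares $(U_{s,j})_{j\in s}$ uniformly subject to $\sum_{j\in s}U_{s,j}=Y_s$, independently for different $s$. Each $s\in C$ is nonempty because $C$ is an antichain. Put $\tilde L_j=(L_j,(U_{s,j})_{s\ni j})$.

A law of $(L,Y,R)$ thereby gives a positive law of $(\tilde L,R)$ on a product of $d$ finite sets, and this correspondence is injective. It preserves (1): the new density is a constant multiple of the old one evaluated at the sums of the shares, and $Y_s$ is a function of $\tilde L_r$ when $s\subseteq r$.

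If $s\not\subseteq r$, then pattern $r$ sees a proper subset of the shares of $Y_s$. These are uniform and independent of $(L,Y,R)$. Hence the new observed-data law is a function of the old one. A failure of identification for $(L,Y)$ would therefore give one for $\tilde L$. ∎

Within $C$, only the pattern $s$ observes $Y_s$.

Call $o\in\mathbb R^C$ *critical* if it is positive and $\rho(\operatorname{diag}(o)A_C)=1$. By the Perron–Frobenius theorem, this matrix then has positive right and left eigenvectors $u$ and $v$ for the simple eigenvalue $1$. We normalize them by $\sum_r u_r=\sum_r u_rv_r=1$.

A *table* is a family of functions $o_r(\ell_r)\ge0$, $r\in C$, with $\rho(\operatorname{diag}(o(\ell))A_C)\le1$ at every point. A point $\ell$ is critical if $o(\ell)$ is. Its eigenvectors are written $u(\ell)$ and $v(\ell)$.

A *scheme* for a table consists of $k$ unknowns and $k$ equations, as follows.

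- Each unknown has a type $(r,\ell_r)$ with $r\in C$ and $o_r(\ell_r)>0$. Several unknowns may share a type. An unknown is *available* at each critical point extending $\ell_r$.
- Each equation consists of a critical point and some unknowns available there, with distinct patterns.

Let $\omega$ be either $u$ or the coordinatewise product $uv$. The *value* at $\ell$ of an available unknown $y$ of pattern $r$ is $\omega_r(\ell)y$. An equation states that the values of its unknowns sum to zero. Let $U_\omega$ be the resulting $k\times k$ coefficient matrix.

**Lemma 11.** *Every scheme satisfies $\det U_u\cdot\det U_{uv}\ge0$.*

*Proof.* We may assume that the equations are distinct, since otherwise both determinants vanish. Use Lemma 10 with $Y_r\in\{0,1,\dots,k,\dagger\}$. Call a cell $(r,\ell_r,y_r)$ *live* if $r\in C$, $y_r\ne\dagger$ and $o_r(\ell_r)>0$.

To unknown number $a$, of type $(r,\ell_r)$, assign the live cell $(r,\ell_r,a)$. To an equation $e$ at $\ell$, assign the point $x_e=(\ell,y)$. Here $y_r$ is the number of the unknown of pattern $r$ in $e$, or $0$ if there is none. Then $x_e$ lies in the cell of an unknown exactly when that unknown occurs in $e$.

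For each live cell $i$ of pattern $r$, choose $z_i\in i$ with $y_s=\dagger$ for all $s\in C\setminus\{r\}$. This point lies in no other live cell. All the points $x_e$ and $z_i$ are distinct.

Fix $\tau\in(0,1)$ and numbers $\delta_i>0$. Give the live cells odds $\tau o_r(\ell_r)$, and give all other cells odds $\eta>0$. At $\eta=0$ all spectral radii are at most $\tau$. Thus these odds are admissible for small $\eta$, and $K$ stays bounded as $\eta\to0$. The value of $p_{1_d}$ at a point scales all the $p_r$ there, so we can choose it to achieve the following:

- $p_r(z_i)=\delta_i$, where $r$ is the pattern of $i$;
- $p_C(x_e)=1-\tau$ for each equation $e$;
- $p_C=\eta$ at every other point.

Let $\eta\to0$ along a sequence on which each $(p_r(x_e))_{r\in C}$ converges, say to $(1-\tau)u^{e,\tau}$. Write $M_e=\operatorname{diag}(o(\ell))A_C$, where $\ell$ is the critical point of $e$. By (1), the probability vector $u^{e,\tau}$ satisfies $u^{e,\tau}\ge\tau M_eu^{e,\tau}$.

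The rows of $\bar J$ at cells that are not live tend to rows of the identity. The masses $q_i$ of the live cells have finite positive limits. By Lemma 9, the limit of the live principal submatrix of $J$ therefore has nonnegative determinant. This limit is $\operatorname{diag}(\delta)$ plus one term for each $e$. That term is supported on the live cells containing $x_e$ and has entries

$$
(1-\tau)\,[(I-\tau M_e)^{-1}]_{rs}\,u^{e,\tau}_s,\qquad r,s\in C.
$$

Here we used $K_{rr}(z_i)\to1$, which holds because $G$ has no loops.

Now let $\tau\to1$. Since the eigenvalue $1$ is simple, $(1-\tau)(I-\tau M_e)^{-1}\to uv^\top$. Any limit point $u^*$ of $u^{e,\tau}$ satisfies $u^*\ge M_eu^*$. Multiplying by $v^\top$ forces equality, so $u^*=u$. The displayed entries thus tend to $u_r\cdot u_sv_s$.

Finally, let $\delta_i\to0$ on the $k$ cells of the unknowns. Divide the determinant by the product of the remaining $\delta_i$ and let those tend to infinity. What remains is the principal minor on the cells of the unknowns, so $\det(U_u^\top U_{uv})\ge0$. ∎

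A *closed chain* in a table consists of critical points $\ell^0,\dots,\ell^k=\ell^0$ and patterns $r_1,\dots,r_k\in C$ with $\ell^{t-1}_{r_t}=\ell^t_{r_t}$. Put

$$
\Lambda_\omega=\prod_{t=1}^k\frac{\omega_{r_t}(\ell^t)}{\omega_{r_t}(\ell^{t-1})},\qquad \omega\in\{u,v,uv\}.
$$

This product does not depend on how $\omega$ is scaled at each point.

**Lemma 12.** *Every closed chain satisfies $\Lambda_v=1$.*

*Proof.* Suppose not. Then $\Lambda_{uv}=\Lambda_u\Lambda_v\ne\Lambda_u$. Choose positive integers $a,b$ with $b/a$ strictly between $\Lambda_u$ and $\Lambda_{uv}$. We build a scheme using two operations at a critical point. Each equation in them introduces exactly one new unknown.

*Copying.* A two-term equation creates an unknown of another pattern with the opposite value. Since $|C|\ge3$, any two patterns, equal or not, are joined by walks of lengths two and three in the complete graph on $C$. So we can copy a value, with either sign, to a new unknown of any prescribed pattern.

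*Adding.* Copy the negatives of two values to two different patterns. A three-term equation then creates an unknown of a third pattern whose value is their sum.

Start with an unknown $y_0$ of some pattern $r$, with value $z=\omega_r(\ell^0)y_0$ at $\ell^0$. For $t=1,\dots,k$, copy the current value at $\ell^{t-1}$ to pattern $r_t$, and regard the new unknown as available at $\ell^t$. We return to $\ell^0$ with value $\Lambda_\omega z$. By adding and copying, create two unknowns of different patterns with values $a\Lambda_\omega z$ and $-bz$. Let the last equation set their sum to zero.

This scheme is square and does not depend on $\omega$. List the unknowns in order of creation, but with $y_0$ last. Without its last row and column, $U_\omega$ is triangular with positive diagonal. The Schur complement of that block is $\omega_r(\ell^0)(a\Lambda_\omega-b)$. Hence $\det U_u$ and $\det U_{uv}$ have opposite signs, contradicting Lemma 11. ∎

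**Proof of Theorem 3, part 2.**

**Rootedness.** Start a random walk at $r$, move at each step to a uniformly chosen parent, and stop at $1_d$. Let $f_r$ be the probability of never stopping. Then $f_{1_d}=0$, and every other $f_r$ is the average of $f$ over $\mathsf{PA}_r$. If $G$ is not rooted, $f\ne0$. On $\{-1,1\}^d$, the laws

$$
p_r(\ell)\propto1+\epsilon f_r\prod_j\ell_j,\qquad|\epsilon|<1,
$$

are then distinct. They all factorize with $O_r=1/|\mathsf{PA}_r|$ and have the same observed-data law. So an identifying graph is rooted.

Let $C$ be a strongly connected antichain. If $|C|\le2$, it is a clique and is gated with $\Gamma=C$. Assume $|C|\ge3$. For positive $\mu\in\mathbb R^C$, put

$$
v_s[\mu]=\sum_{r\in\mathsf{CH}_s\cap C}\mu_r,\qquad o_s[\mu]=\mu_s/v_s[\mu].
$$

Then $v[\mu]$ is a positive left eigenvector of $\operatorname{diag}(o[\mu])A_C$ with eigenvalue $1$, so $o[\mu]$ is critical. Conversely, a critical $o$ with left eigenvector $v$ equals $o[\mu]$ for $\mu=ov$, and then $v=v[\mu]$.

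**Condition (C1).** Fix a splitting variable $j$ and a critical vector $o$. Let $\mathcal F$ be the set of critical vectors that agree with $o$ outside $C_j$. The Perron root is smooth with positive partial derivatives, so $\mathcal F$ is a manifold of dimension $|C_j|-1$.

For $o'\in\mathcal F$, take $\mathbb S_j=\{0,1\}$ and let all other variables be constant. Placing $o$ and $o'$ at the two points defines a table. Apply Lemma 12 to the chains of length two through patterns $s,s'\in C\setminus C_j$. It shows that the left eigenvectors $v$ and $v'$ are proportional on $C\setminus C_j$. Rescale $v'$ so that they agree there. Then $\mu=ov$ and $\mu'=o'v'$ agree outside $C_j$, and

$$
\sum_{r\in\mathsf{CH}_s\cap C_j}(\mu'_r-\mu_r)=0,\qquad s\in C\setminus C_j .
$$

If (C1) fails at $j$, two of the sets $\mathsf{CH}_s\cap C_j$ are nonempty and different, so two of these equations are linearly independent. All the vectors $\mu'$ then lie in one affine space of dimension $|C_j|-2$. The smooth map $\mu'\mapsto o[\mu']$ cannot cover $\mathcal F$ from that space. This contradiction proves (C1).

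**Condition (C2).** Let $\mathcal J$ be the set of splitting variables. For $j\in\mathcal J$, let $V_j$ be the space of vectors in $\mathbb R^C$ that are supported on $C_j$ and sum to zero over $\mathsf{EN}_j$. A vector is orthogonal to $V_j$ exactly when its restriction to $C_j$ is a multiple of the indicator of $\mathsf{EN}_j$. The support of a nonzero vector orthogonal to all $V_j$ therefore satisfies (C2). Conversely, the indicator of a set $\Gamma$ as in (C2) is such a vector. Thus (C2) is equivalent to

$$
\sum_{j\in\mathcal J}V_j\ne\mathbb R^C. \tag{8}
$$

Suppose (8) fails, and choose $\xi^j\in V_j$ with $\sum_j\xi^j=\mathbf 1$. Let $N=d+2$. For $x\in\{0,\dots,N\}^{\mathcal J}$, put

$$
\mu(x)=\sum_{j\in\mathcal J}e^{\epsilon x_j}\xi^j ,
$$

where $\epsilon>0$ is so small that all these vectors are positive. If $j\notin s$, then $\mu_s(x)$ does not depend on $x_j$. By (C1), neither does $v_s[\mu(x)]$. By homogeneity, $o_s[\mu(x)]$ depends only on the differences $x_j-x_{j'}$ with $j,j'\in s\cap\mathcal J$.

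Let $\mathbb S_j=\mathbb Z/N\mathbb Z$ for $j\in\mathcal J$, and let the other variables be constant. Call $\ell_s$ *tight* if there are an integer $a$ and $x\in\{0,1\}^{\mathcal J}$ with $\ell_j\equiv a+x_j$ for all $j\in s\cap\mathcal J$. In that case put $o_s(\ell_s)=o_s[\mu(x)]$. This is well defined because $N\ge3$. Otherwise put $o_s(\ell_s)=0$.

These functions form a table. Given $\ell$, choose a residue $a$ that none of its coordinates takes, and let $x_j\in\{1,\dots,N-1\}$ represent $\ell_j-a$. If $\ell_s$ is tight, the differences $x_j-x_{j'}$ within $s$ are congruent to $0$ or $\pm1$. They have absolute value at most $N-2$, so they equal $0$ or $\pm1$, and $o_s(\ell_s)=o_s[\mu(x)]$. Hence $o(\ell)$ is bounded coordinatewise by the critical vector $o[\mu(x)]$.

Start at $x^0=0$, and raise the coordinates by one in cyclic order until $x^k=(N,\dots,N)$. Let $\ell^t=x^t\bmod N$. Each $\ell^t$ is critical, with odds $o[\mu(x^t)]$ and left eigenvector $v[\mu(x^t)]$. When step $t$ raises coordinate $j$, choose $r_t\in C\setminus C_j$. This gives a closed chain, with

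$$
v_{r_t}[\mu(x^t)]=v_{r_t}[\mu(x^{t-1})]\quad\text{for all }t,\qquad v[\mu(x^k)]=e^{\epsilon N}v[\mu(x^0)].
$$

Using the same eigenvector at $\ell^k$ as at $\ell^0$, we obtain $\Lambda_v=e^{-\epsilon N}\ne1$. This contradicts Lemma 12 and proves (C2). ∎

### A.3. Remaining proofs

**Proof of Theorem 4.**

**Necessity.** Let $d$ be the number of nodes other than the source, and label them by the $d$ patterns that miss one variable. Every component $C$ is then an antichain, so it is gated by Theorem 3. Suppose $|C|\ge2$. Condition (C2) says that, for every $s\in C$, the set $\Gamma\setminus\{s\}$ is empty or equals $\mathsf{CH}_s\cap C$.

If $|\Gamma|\ge2$, then $\mathsf{CH}_s\cap C=\Gamma\setminus\{s\}$ for all $s$. Strong connectivity forces $\Gamma=C$, so $C$ is a clique. If $\Gamma=\{r_0\}$, every other node has $r_0$ as its only child in $C$. Strong connectivity then makes $r_0$ a parent of all of them, so $C$ is a star.

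**Sufficiency.** Let $p,p'$ factorize and have the same observed-data law. We argue by induction over the components in topological order. Assume $p_s=p'_s$ for all parents of $C$ outside $C$. We first find positive weights $w_r(\ell_r)$ with

$$
w_s\ge\sum_{r\in\mathsf{CH}_s\cap C}O_rw_r\qquad\text{and}\qquad\int w_sq_s<\infty,\qquad s\in C. \tag{9}
$$

For a clique, take $w_r=1/(1+O_r)$. Then $O_rw_r=1-w_r\le p_r/p_C$, which gives (9).

For a star with center $r_0$, take $w_{r_0}=1/O_{r_0}$ and $w_r=1$ on the leaves. The inequality in (9) is an equality at each leaf. It holds at the center because

$$
\sum_{r\in C\setminus\{r_0\}}O_r\le\sum_{r\in C\setminus\{r_0\}}\frac{p_r}{p_{r_0}}\le\frac1{O_{r_0}}.
$$

Also, $\int w_{r_0}q_{r_0}=\int p_{\mathsf{PA}_{r_0}}\le1$.

Apply Lemma 7 with $h=h_r=O'_r/O_r$. Its integrability conditions hold because $q=q'$ and

$$
w_rO_rp'_{\mathsf{PA}_r}\le w_rp_r+\sum_{s\in\mathsf{PA}_r\cap C}w_sp'_s .
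$$

By (4) and (9), $\sum_{r\in C}w_r\Delta_r\ge0$ pointwise. By (5), its integral is $-\sum_{r\in C}\int w_rD(q_r,q_r/h_r)$. Hence $h_r=1$ for all $r\in C$. The vector $(p_r-p'_r)_{r\in C}$ now lies in the kernel of $I-M_C$, which is trivial by Proposition 1. ∎

**Proof of Theorem 5.** Take the weights of Lemma 8 and put $V(p')=\sum_r\int w_rD(p_r,p'_r)$. Then

$$
\mathrm{KL}(p\|p')\le V(p')\le W\,\mathrm{KL}(p\|p').
$$

For $r\in\mathcal R_0$, the function $(Tp')_r$ has the form of $\tilde p_r$ in Lemma 7, with $\tilde q_r=q_r$. So $\int w_r\Delta_r\le0$ by (5). Since $(Tp')_{1_d}=p_{1_d}$, inequalities (4) and (6) give

$$
V(Tp')\le\sum_s\int(w_s-1)D(p_s,p'_s)\le(1-1/W)V(p').
$$

Iterating proves the theorem. ∎

**Proof of Theorem 6.** By Proposition 1, the factorizing laws form a smooth manifold, parametrized by $p_{1_d}$ and the odds subject to normalization. Its dimension equals that of the simplex of observed-data laws. Expanding (3) to second order along a smooth curve through $p$ gives

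$$
\sum\dot p^2/p\le W\sum\dot q^2/q .
$$

So the map $p\mapsto q$ has an invertible derivative. It is a bijection onto the positive observed-data laws by Theorems 2 and 3, and hence its inverse is smooth.

The delta method in the saturated multinomial model now gives asymptotic normality, with variance equal to the information bound

$$
\sigma^2=\sup_{\dot q\ne0}\frac{\dot\theta^2}{\sum\dot q^2/q}.
$$

By the Cauchy–Schwarz inequality, $\dot\theta^2\le\operatorname{Var}\theta(L)\sum\dot p^2/p$. Therefore $\sigma^2\le W\operatorname{Var}\theta(L)$. ∎
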